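# Quasilinear Symmetric Factorization in Three Dimensions When a Matrix and Its Inverse Are Rank-Structured

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized algorithm is described for factorizing a real symmetric $N\times N$ matrix $A$ that is known only through matrix–vector products. The indices are attached to points in at most three dimensions, organized in a tree of depth $L$ with at most $k$ points per leaf. The structural assumption is that both $A$ and $A^{-1}$ are close to strongly admissible $\mathcal H^2$ matrices of rank $k$. The tolerance required is inverse polynomial in $N$, $L$, the condition number and $1/\varepsilon$.

The algorithm uses $O(kL)$ products and an expected $O(k^2NL^2)$ further operations in exact arithmetic. With high probability it returns an $\varepsilon$-accurate factorization $A\approx V\Sigma V^*$, where $\Sigma$ is a diagonal matrix of signs and $V^{\pm1}$ can be applied in $O(kNL)$ operations. This gives the log-determinant to additive error $\varepsilon$, the exact inertia, and a square root factor when $A$ is positive definite. Nothing is assumed about Schur complements, and we show that they can fail to be compressible. The main tool is a two-coloring of a multilevel interaction graph: one color is eliminated in $A$ and the other in $A^{-1}$, which reduces the separators of nested dissection from planes to lines.

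## 1. Introduction

This paper concerns the factorization of dense matrices that are rank-structured under *strong admissibility*, where only interactions between well-separated boxes have low rank. Levitt and Martinsson [14], building on [16], showed how to compress such a matrix from $O(k\log N)$ matrix–vector products, with test matrices designed by graph coloring.

Compression is often a first step. Gaussian likelihoods need a determinant, sampling needs a square root, and eigenvalue counting needs the inertia. All three come from a symmetric factorization. Under weak admissibility, Gaussian elimination preserves the rank structure, but in two and three dimensions the ranks generally grow like a power of $N$. Under strong admissibility the ranks are small, but elimination creates fill-in, and the usual algorithms are fast only if this fill-in happens to be compressible.

We ask whether the hypothesis on the fill-in can be dropped. *Suppose we know only that $A$ and $A^{-1}$ are rank-structured. Can $A$ be factorized in quasilinear time?* We prove that it can, in up to three dimensions. Below, $\mathcal H(k)$ denotes the strongly admissible $\mathcal H^2$ matrices of rank $k$, as defined in Section 3.

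**Theorem 1.1.** *There is an absolute constant $c$ for which the following holds. Let $x_1,\dots,x_N\in[0,1)^d$, $d\le3$, be organized in a tree of depth $L\ge1$ with at most $k$ points per leaf. Let $A$ be real and symmetric, with $\|A\|\le1$ and $\|A^{-1}\|\le\kappa$. Let $0<\varepsilon\le1$, and suppose that each of $A$ and $A^{-1}$ is within spectral distance*
$$\eta=\varepsilon^3(2\kappa NL)^{-c}$$
*of $\mathcal H(k)$. Given the tree and $k,\kappa,\varepsilon$, Algorithm 4.1 uses $O(kL)$ products with $A$ and an expected $O(k^2NL^2)$ further operations in exact arithmetic. With probability at least $1-1/N$, it returns $\widetilde A=V\Sigma V^*$, where $\Sigma$ is diagonal with entries $\pm1$, such that:*

1. *$\|\widetilde A-A\|\le\varepsilon$ and $\|\widetilde A^{-1}-A^{-1}\|\le\varepsilon/(2N)$.*
2. *$V$ is stored in $O(kNL)$ numbers, and $V$, $V^{-1}$ and their transposes can be applied in $O(kNL)$ operations.*
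3. *$\Sigma$ has the same inertia as $A$. The number $\log|\det\widetilde A|$ is also returned, and it is within $\varepsilon$ of $\log|\det A|$.*

When $L=O(\log N)$ and the ranks grow polylogarithmically with $N$ and $1/\eta$, the work is $N\operatorname{polylog}(\kappa N/\varepsilon)$. Rank bounds of this kind are classical for inverses of elliptic finite element matrices [5, 10]. Section 5 shows that the hypothesis on $A^{-1}$ also holds, with polynomially larger rank, whenever a positive definite $A\in\mathcal H(k)$ has a good rank-structured preconditioner, even an unknown one.

The starting point is Jacobi's identity: for a partition $X_0\cup X_1$ of the indices,
$$\det A(X_0,X_0)=\det A\cdot\det A^{-1}(X_1,X_1).$$
In a suitable multilevel basis, both $A$ and $A^{-1}$ are nearly sparse. We lay down two shifted octrees and assign each basis vector to the tree that cuts it at the finer scale. A vector then belongs to a large separator only if it is cut by a coarse plane of *each* tree, so it lies near a line. A cube of side $n$ therefore has separators of size about $n$ instead of $n^2$, and dense elimination on them costs no more than the volume of the cube.

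**Remark 1.2 (Related work).** Yesypenko [22] proved a quasi-optimal error bound for black-box $\mathcal H^2$ compression from $O(kL)$ products, extending [2]. That work does not produce a factorization. Strong recursive skeletonization [17] and its black-box version [23] do produce one, and [23] uses only $O(k)$ products, but the compressibility of the fill-in is observed there and not proved. Hierarchical LU factors are known to exist for elliptic problems, by arguments that use the differential equation to control Schur complements [4, 10]. Provable quasilinear Cholesky factorizations are known for Green's functions of symmetric positive elliptic operators, in any dimension [19, 20]. Determinants under weak admissibility are treated in [1]. Stochastic estimators [21] need no rank structure, but their cost is polynomial in $\kappa$ and $1/\varepsilon$. We know of no earlier quasilinear algorithm for the determinant or inertia under the hypotheses of Theorem 1.1.

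Several ingredients are borrowed. Section 4.1 is preparatory and combines block nullification [15, 22, 23], the wavelet representations of [7], and iterative refinement. Nested dissection [11] was applied in wavelet coordinates in [13]. Shifted and randomly shifted dyadic grids are standard [3, 8]. Two-colorings with bounded treewidth exist for graphs excluding a minor [9], but not for three-dimensional grids with diagonals [6]. Our contribution is the coloring of Theorem 4.3 and its use to divide the elimination between a matrix and its inverse.

Section 2 collects standard facts and Section 3 defines the matrix class. Section 4 presents the algorithm and proves Theorem 1.1. Section 5 gives applications and an example with incompressible Schur complements.

## 2. Preliminaries

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $M^*$ for the transpose, $M^\dagger$ for the pseudoinverse, and $M(I,J)$ for a submatrix. We set
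$$\operatorname{sym}M=\tfrac12(M+M^*),\qquad G=A^{-1},\qquad\Lambda=2\kappa NL.$$
We may assume $k\le N$. All implied constants, and $c_0,c_1,c_2$, are absolute. Arithmetic is exact, and the SVD of a $p\times q$ matrix is charged $O(pq\min(p,q))$ operations.

### 2.2. Gaussian matrices

Let $\Omega$ be an $N\times s$ standard Gaussian matrix, and let $\mathcal S\subset\mathbb R^N$ be a fixed subspace of dimension $p\le(s-1)/2$. For $b>0$,
$$\mathbb P(\|\Omega\|>b)\le\frac{Ns}{b^2},\qquad
\mathbb P\big(\exists z\in\mathcal S:\ \|z^*\Omega\|<\|z\|/b\big)\le\frac1{b^2}.\tag{2.1}$$
Both bounds follow from Markov's inequality. The second uses the fact that the pseudoinverse of a $p\times s$ Gaussian matrix has expected squared Frobenius norm $p/(s-p-1)$ [12, §10].

### 2.3. Sparse elimination

A symmetric matrix with nonzero leading principal minors can be written as $R\Sigma R^*$, with $R$ lower triangular and $\Sigma$ a diagonal matrix of signs. Suppose its off-diagonal nonzeros lie on the edges of a graph. For $w>v$, the entry $R(w,v)$ can be nonzero only if some path from $v$ to $w$ has all of its interior vertices before $v$ [18]. Let $f_v$ be one plus the number of such $w$. Then $R$ has at most $\sum_v f_v$ nonzeros, and its pattern and entries can be computed in $O(\sum_v f_v^2)$ operations.

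### 2.4. Jacobi's identity

Let $S$ be symmetric and invertible, and let $B=S^{-1}$. Partition both into $2\times2$ blocks indexed by $0$ and $1$, and put
$$T=\begin{bmatrix}I&B_{01}\\0&B_{11}\end{bmatrix},\qquad D=\begin{bmatrix}S_{00}&0\\0&B_{11}\end{bmatrix}.$$
Direct multiplication, using $SB=BS=I$, gives $T^*ST=D$. If $B_{11}$ is invertible, then so are $T$ and $D$, and
$$B=TD^{-1}T^*,\qquad S_{00}^{-1}=B_{00}-B_{01}B_{11}^{-1}B_{10}.\tag{2.2}$$

## 3. Rank-structured matrices

By appending zero coordinates we may assume $d=3$. Points may coincide. The *boxes* of level $l=0,\dots,L$ are the half-open dyadic cubes of side $2^{-l}$ that contain a point. Each box of level $L$ contains at most $k$ points. An adaptive tree is put in this form by continuing to subdivide its shallower leaves.

Two boxes of the same level are *neighbors* if their closures meet, so a box has at most 27 neighbors, including itself. Let $I_\tau$ index the points of box $\tau$, and let $F_\tau$ index the points that lie in no neighbor of $\tau$. We define
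$$\mathcal H(k)=\{M:\ \operatorname{rank}M(I_\tau,F_\tau)\le k\text{ and }\operatorname{rank}M(F_\tau,I_\tau)\le k\text{ for every box }\tau\}.$$
This is the $\mathcal H^2$ format of [14]. The set $F_\tau$ is covered by the interaction lists of $\tau$ and its ancestors, each of which has at most $6^3-3^3=189$ boxes. Hence an $\mathcal H^1$ matrix of block rank $k$ belongs to $\mathcal H(189kL)$, and Theorem 1.1 covers that format too.

We need a version of the familiar fact that the format is closed under multiplication.

**Lemma 3.1.** *If $M_1,\dots,M_t\in\mathcal H(k)$, then $M_1\cdots M_t\in\mathcal H(12^3t^4k)$.*

*Proof.* Continue the tree below level $L$. The rank bounds still hold there, because each box has at most $k$ points. Fix a box $\tau$ of side $H$, and choose the level whose side $h$ satisfies $H/(4t)<h\le H/(2t)$. Write $M_i=M_i'+M_i''$, where $M_i'$ keeps the entries between neighboring boxes of that level. Then
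$$M_1\cdots M_t=M_1'\cdots M_t'+\sum_{i=1}^tM_1'\cdots M_{i-1}'M_i''M_{i+1}\cdots M_t .$$
Each $M_i'$ connects only points at sup-norm distance less than $2h$. So the rows $I_\tau$ of a product of at most $t$ such factors are supported in the neighbors of $\tau$. In particular, the first term vanishes on $I_\tau\times F_\tau$.

The neighbors of $\tau$ contain at most $(12t)^3$ boxes of side $h$, and the rows of $M_i''$ in each such box have rank at most $k$. The rows $I_\tau$ of each remaining term therefore have rank at most $(12t)^3k$. The same argument applies to the transpose. ∎

## 4. Factorizing rank-structured matrices with graph coloring

### 4.1. A common sparsifying basis

We first find one basis in which the four matrices
$$\mathcal M=\{A,\ A^2,\ A^3,\ G\}$$
are all nearly sparse. The powers of $A$ will be used to avoid small pivots. By Lemma 3.1, each member of $\mathcal M$ is within $7\eta$ of $\mathcal H(r)$ for some $r=O(k)$ with $r\ge k$. Put $m=32r$ and $s=2(27m+r)+1$.

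**Proposition 4.1.** *Using $O(kL)$ products with $A$, one can construct an orthogonal matrix $W$, and symmetric matrices $\widehat M$ for $M\in\mathcal M$, with the following properties.*

1. *Each column $v$ of $W$ is assigned to a box and supported in it. Each box is assigned at most $m$ columns.*
2. *$\widehat M(v,w)=0$ unless the closures of the boxes of $v$ and $w$ meet.*
3. *If $\eta\le\Lambda^{-2c_1}$, then with probability at least $1-1/(2N)$, we have $\|\widehat M-W^*MW\|\le\Lambda^{c_1}\eta$ for all $M\in\mathcal M$.*

The construction treats one box at a time, by the following lemma.

**Lemma 4.2.** *Let $H=[H_1\ H_2]$ with $\operatorname{rank}H_2\le r$, and let $C$ have corresponding row blocks $C_1,C_2$. Suppose that $\|Y-HC\|\le\nu$, and that $\|z^*C\|\ge\alpha\|z\|$ for all $z=(z_1,z_2)$ with $z_2$ in the row space of $H_2$. Put $\Theta=I-C_1^\dagger C_1$. Let $Q$ have orthonormal columns that are orthogonal to the $r$ leading left singular vectors of $Y\Theta$, and put $Z=Q^*YC_1^\dagger$. Then*
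$$\big\|Q^*H-[Z\ \ 0]\big\|\le2\nu/\alpha .$$

*Proof.* Since $C_1\Theta=0$, the matrix $Y\Theta$ is within $\nu$ of $H_2C_2\Theta$, which has rank at most $r$. Thus $\|Q^*Y\Theta\|\le\nu$. It follows that
$$\big(Q^*H-[Z\ \ 0]\big)C=Q^*(HC-Y)+Q^*Y\Theta$$
has norm at most $2\nu$. The lower bound on $\|z^*C\|$ applies to every vector in the row space of $Q^*H-[Z\ \ 0]$, which gives the claim. ∎

*Proof of Proposition 4.1.* We process the levels $l=L,\dots,0$, starting from $U_{L+1}=I$. On entering level $l$ we hold a matrix $U=U_{l+1}$ with orthonormal columns. Each column is supported in one box of level $l$, with at most $m$ columns per box. We will split its range into orthogonal parts with bases $U_l$ and $W_l$. Write $\Pi_l=U_lU_l^*$.

For each $M\in\mathcal M$ we also hold a symmetric approximation $M^{(l+1)}$ to $M-\Pi_{l+1}M\Pi_{l+1}$, starting from $M^{(L+1)}=0$. Let $e_{l+1}$ be the largest of the four errors in spectral norm.

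*Sampling.* Draw a fresh $N\times s$ Gaussian matrix $\Omega$. For each $M$ we form a pair
$$C=K\Omega,\qquad Y=(U^*MU)\,C+\Phi\Omega,\tag{4.1}$$
where $K$ and $\Phi$ do not depend on $\Omega$ and satisfy
$$\|z^*K\|\ge\|z\|/\kappa\ \text{ for all }z,\qquad\|K\|\le1+e_{l+1},\qquad\|\Phi\|\le e_{l+1}^2.\tag{4.2}$$
For $M=A^i$ we take $C=U^*\Omega$ and $Y=U^*A^iUC$.

For $M=G$, put $\Pi=\Pi_{l+1}$ and $P=I-\Pi$, and take two steps of iterative refinement:
$$\Omega_1=\Omega-G^{(l+1)}PA\Omega,\qquad\Omega_2=\Omega_1-G^{(l+1)}PA\Omega_1.$$
Set $C=U^*A\Omega_1$ and $Y=U^*\Omega_2$. To check (4.1), write $G^{(l+1)}=G-\Pi G\Pi+E$. Then $I-G^{(l+1)}PA=(G\Pi-EP)A$, so
$$A\Omega_1=(\Pi-AEP)A\Omega,\qquad\Omega_2=G\Pi A\Omega_1+EPAEPA\Omega .$$
This is (4.1) with $K=(U^*-U^*AEP)A$ and $\Phi=U^*EPAEPA$. The row vectors $z^*U^*$ and $z^*U^*AEP$ are orthogonal, which gives the first bound in (4.2). The other two follow from $\|A\|\le1$.

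*Splitting.* For a box $\tau$, let $Y_\tau$ be the rows of $Y$ belonging to $\tau$, and let $C_\tau$ be the rows of $C$ belonging to its neighbors. For each of the four matrices, take the $r$ leading left singular vectors of $Y_\tau(I-C_\tau^\dagger C_\tau)$, or all of them if there are fewer than $r$. At level 0, take none.

Choose an orthonormal basis for the joint span of these vectors, and an orthonormal basis $Q_\tau$ for its complement. Multiplying them by the columns of $U$ in $\tau$ gives the columns of $U_l$ and $W_l$ in $\tau$, respectively. A parent box receives at most $8\cdot4r=m$ columns of $U_l$, as required.

For each $M$, put $Z_\tau=Q_\tau^*Y_\tau C_\tau^\dagger$. Extend $Z_\tau$ by zero columns outside the neighbors of $\tau$, stack the results over $\tau$, and multiply on the right by $U^*$. The resulting matrix $\mathcal Z_l$ approximates $W_l^*M\Pi_{l+1}$. Since $W_lW_l^*=\Pi_{l+1}-\Pi_l$, we have
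$$\Pi_{l+1}M\Pi_{l+1}-\Pi_lM\Pi_l=\operatorname{sym}\big(W_l\,(W_l^*M\Pi_{l+1})\,(I+\Pi_l)\big).$$
We therefore set
$$M^{(l)}=M^{(l+1)}+\operatorname{sym}\big(W_l\mathcal Z_l(I+\Pi_l)\big).\tag{4.3}$$
At the end $\Pi_0=0$, so $W=[W_L\ \cdots\ W_0]$ is orthogonal. We put $\widehat M=W^*M^{(0)}W$. Each level uses $5s$ products with $A$.

*Sparsity.* We have $\mathcal Z_l=\mathcal Z_l\Pi_{l+1}$. By (4.3), the block of $\widehat M$ with rows of level $l$ and columns of level $l'\le l$ is therefore $\mathcal Z_lW_{l'}$ if $l'<l$, and $\operatorname{sym}(\mathcal Z_lW_l)$ if $l'=l$. A row of $\mathcal Z_l$ belonging to $\tau$ is supported in the neighbors of $\tau$. It can overlap a column of $W_{l'}$ only if the box of that column contains a neighbor of $\tau$. This proves property 2.

*Accuracy.* Fix $M_0\in\mathcal H(r)$ within $7\eta$ of $M$. We apply Lemma 4.2 with $H$ equal to the rows of $U^*M_0U$ belonging to $\tau$, split into neighbor columns and the rest. The second block is a compression of $M_0(I_\tau,F_\tau)$, so its rank is at most $r$. At level 0 this block is empty, and we use the lemma with rank 0.

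The vectors $z$ in the lemma form a subspace of dimension at most $27m+r$. Its image under $K^*$ is determined before $\Omega$ is drawn. Apply (2.1) to that image with $b=\Lambda^{c_0}$. For a large enough $c_0$, a union bound over all levels, boxes and matrices has total failure probability at most $1/(2N)$. Outside the failure event, and as long as $e_{l+1}\le1$, we may take
$$\alpha=\Lambda^{-c_0}/\kappa,\qquad\nu=(14\eta+e_{l+1}^2)\Lambda^{c_0}.$$
Stacking at most $N$ boxes and using $\|I+\Pi_l\|\le2$ gives
$$e_l\le e_{l+1}+2\sqrt N\,(7\eta+2\nu/\alpha)\le e_{l+1}+\Lambda^{c_2}(\eta+e_{l+1}^2).$$
Take $c_1=c_2+2$. If $\eta\le\Lambda^{-2c_1}$, downward induction gives $e_l\le2(L+1-l)\Lambda^{c_2}\eta\le\Lambda^{c_1}\eta$, because this bound implies $e_l^2\le\eta\le1$. The case $l=0$ is property 3. ∎

### 4.2. Coloring the interaction graph

Let $\beta_v$ be the closure of the box assigned to column $v$ of $W$, and let $l(v)$ be its level. The *interaction graph* joins $v$ and $w$ when $\beta_v\cap\beta_w\ne\emptyset$. For uniformly spaced points it contains a three-dimensional grid, so eliminating all of it is expensive. We split it into two induced subgraphs that are both cheap to eliminate. Unlike in [14], adjacent vertices may share a color.

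Draw $a$ uniformly from $[0,1)^3$. For $t\in\{0,1\}$ and $j\ge0$, the *level-$j$ planes of grid $t$* are
$$\{y\in\mathbb R^3:\ y_p=a_p+t/3+2^{-j}n\},\qquad p\in\{1,2,3\},\ n\in\mathbb Z .$$
These families increase with $j$. Let $j_t(v)$ be the least $j$ such that $\beta_v$ meets a level-$j$ plane of grid $t$. Since $\beta_v$ is closed and has side $2^{-l(v)}$, we have $j_t(v)\le l(v)$.

Put $j(v)=\max\{j_0(v),j_1(v)\}$, and give $v$ a color $t$ that attains the maximum. Order each color class $X_t$ by decreasing $j(v)$, breaking ties arbitrarily. Let $f_v$ be the count of Section 2.3, computed in the subgraph induced by the color class of $v$.

**Theorem 4.3.** *Let $\beta_1,\dots,\beta_N\subset[0,1]^3$ be closed dyadic cubes of levels at most $L$, with no cube occurring more than $m$ times. The coloring above satisfies*
$$\mathbb E\sum_vf_v=O(mNL),\qquad\mathbb E\sum_vf_v^2=O(m^2NL^2).$$

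*Proof.* Fix $j$ and write $H=2^{-j}$. Let $\mathcal V_j=\{w:j(w)\le j\}$. These are the vertices whose cubes meet a level-$j$ plane of each grid.

*Step 1: small cubes in $\mathcal V_j$ meet a line.* The distance from $2^j/3$ to $\mathbb Z$ is $1/3$. Hence parallel level-$j$ planes from different grids are at least $H/3$ apart.

Suppose $w\in\mathcal V_j$ and $l(w)\ge j+2$. The cube $\beta_w$ has side at most $H/4$, so it cannot meet two such parallel planes. It must meet a plane of grid 0 and a plane of grid 1 with different normal directions $p\ne q$. Being a product of intervals, it meets their line of intersection.

For fixed $p\neq q$, these two events depend on $a_p$ and $a_q$ respectively, and each has probability $2^{j-l(w)}$. There are six ordered pairs $(p,q)$, so
$$\mathbb P(w\in\mathcal V_j)\le6\cdot4^{\,j-l(w)}\qquad\text{for }j\le l(w).\tag{4.4}$$
The bound is trivial when $l(w)\le j+1$.

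*Step 2: fronts.* For $j\ge1$, a *cell of order $j$* is one of the open cubes of side $2H$ cut out by the level-$(j-1)$ planes of one of the grids. For $j=0$, each grid has the single cell $(-\frac12,\frac32)^3$. The *front* of a cell $\mathcal C$ of order $j$ is
$$\mathcal F(\mathcal C)=\{w\in\mathcal V_j:\ \beta_w\cap\mathcal C\ne\emptyset\}.$$

At each level $l\le j+1$, only $O(1)$ dyadic cubes meet $\mathcal C$. At a level $l\ge j+2$, a cube meeting $\mathcal C$ lies in the concentric cube of side $5H/2$. That cube meets at most three level-$j$ planes per grid and direction, and hence at most 54 of the lines from Step 1. Inside it, each line meets $O(2^{l-j})$ cubes of level $l$. Summing over levels gives, for $l\ge j$,
$$\#\{w\in\mathcal F(\mathcal C):l(w)\le l\}=O\big(m(L+2^{l-j})\big).\tag{4.5}$$

*Step 3: fill-in stays within a front.* Let $v$ have color $t$ and $j(v)=j$. Every $u\in X_t$ that equals or precedes $v$ has $j_t(u)=j(u)\ge j$. So $\beta_u$ lies inside a single order-$j$ cell of grid $t$. Let $\mathcal C$ be the cell containing $\beta_v$.

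Consider a path in $X_t$ from $v$ to a later vertex $w$, with all interior vertices before $v$. Consecutive cubes intersect and the cells are disjoint, so all the interior cubes lie in $\mathcal C$. Thus $\beta_w$ meets $\mathcal C$. Also $j(w)\le j$, because $w$ comes after $v$. Therefore $v$ and all the other vertices counted by $f_v$ belong to $\mathcal F(\mathcal C)$.

*Step 4: counting.* Let $q\in\{1,2\}$. The sum $\sum_vf_v^q$ is the number of tuples $(v,w_1,\dots,w_q)$ in which each $w_i$ is counted by $f_v$, allowing $w_i=v$. By Step 3, each tuple lies in a front of order $j=j(v)$. Charge it to the pair $(u,j)$, where $u$ is a member of the tuple with the largest level. Then $u\in\mathcal V_j$ and $l(u)\ge l(v)\ge j$.

The cube $\beta_u$ has side at most $H$, so it meets at most eight order-$j$ cells of each grid. By (4.5), the pair $(u,j)$ receives $O\big(m^q(L+2^{l(u)-j})^q\big)$ charges. Using (4.4) with $i=l(u)-j$, we obtain
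$$\mathbb E\sum_vf_v^q=O\Big(m^qN\sum_{i=0}^L4^{-i}(L+2^i)^q\Big).$$
The last sum is $O(L)$ for $q=1$ and $O(L^2)$ for $q=2$. ∎

By Markov's inequality, a draw of $a$ satisfies both bounds, with their constants multiplied by four, with probability at least $1/2$. We test this by symbolic elimination, stopping when the budget is exceeded, and redraw $a$ until the test passes.

### 4.3. Assembling the factorization

Reorder the columns of $W$ so that $X_0$ comes first and $X_1$ second, each in its own order. In this subsection all matrices are written in that basis.

If $A$ is indefinite, its principal submatrices may be singular, and pivoting would destroy the ordering. We use a small random shift instead. Put
$$\mu=24\kappa^2N^3,\qquad\delta_0=\frac{\varepsilon}{272\,\kappa^2\mu^2N}\ge\varepsilon\Lambda^{-18}.$$
Choose $c=\max\{2c_1,\ c_1+54\}$ in Theorem 1.1. On the event of Proposition 4.1, every $\widehat M$ then has error at most $\delta_0^3$.

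With the basis and ordering fixed, draw $\delta$ uniformly from $(0,\delta_0)$. Define
$$B=G-\delta I,\qquad S=B^{-1}=A+\delta A^2+\delta^2A^3+\cdots,$$
and their sparse approximations
$$\widehat B=\widehat G-\delta I,\qquad\widehat S=\widehat A+\delta\widehat{A^2}+\delta^2\widehat{A^3}.$$
Since $\|A\|\le1$ and $\delta_0\le1/2$,
$$\|B\|\le2\kappa,\qquad\|\widehat B-B\|\le\delta_0^3,\qquad\|\widehat S-S\|\le4\delta_0^3.\tag{4.6}$$

**Lemma 4.4.** *With probability at least $1-1/(2N)$, every leading principal submatrix of $S_{00}$ and of $B_{11}$ has an inverse of norm at most $\mu/\delta_0$.*

*Proof.* Consider the $N$ index sets $J$ that are either nonempty initial segments of $X_1$ or complements, in $\{1,\dots,N\}$, of nonempty initial segments of $X_0$. The symmetric matrices $G(J,J)$ have at most $N^2$ eigenvalues in total, and these do not depend on $\delta$.

Put $\gamma=\delta_0/(4N^3)$. The probability that $\delta$ is within $\gamma$ of one of these eigenvalues is at most $2\gamma N^2/\delta_0=1/(2N)$. Otherwise $\|B(J,J)^{-1}\|\le1/\gamma$ for all these $J$, which settles $B_{11}$.

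If $J^c$ is an initial segment of $X_0$, the second identity in (2.2), applied to the partition $J^c\cup J$, gives
$$\|S(J^c,J^c)^{-1}\|\le2\kappa+4\kappa^2/\gamma\le\mu/\delta_0 .\qquad∎$$

Assume that this event also holds. Form $\widehat T$ and $\widehat D$ as in Section 2.4, using $\widehat S$ and $\widehat B$. Since $4\delta_0^3\cdot\mu/\delta_0\le1/2$, all leading principal submatrices of $\widehat D$ are invertible. Moreover,
$$\|\widehat D^{-1}-D^{-1}\|\le2(\mu/\delta_0)^2\cdot4\delta_0^3=8\mu^2\delta_0 .$$
We can therefore factor $\widehat D=R\Sigma R^*$ without pivoting, and define
$$\widetilde A=\widehat T^{-*}R\,\Sigma\,R^*\widehat T^{-1},\qquad\text{so that}\qquad\det\widetilde A=\frac{\det\widehat S_{00}}{\det\widehat B_{11}}.\tag{4.7}$$

We have $\widetilde A^{-1}=\widehat T\widehat D^{-1}\widehat T^*$, while $B=TD^{-1}T^*$ by (2.2). By (4.6), $\|T\|\le3\kappa$, $\|\widehat T\|\le4\kappa$ and $\|\widehat T-T\|\le\delta_0^3$. Hence
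$$\|\widetilde A^{-1}-G\|\le16\kappa^2\cdot8\mu^2\delta_0+7\kappa\cdot\frac{\mu}{\delta_0}\cdot\delta_0^3+\delta_0\le136\kappa^2\mu^2\delta_0=\frac{\varepsilon}{2N}.\tag{4.8}$$

Every eigenvalue of $G$ has modulus at least 1. By (4.8) and Weyl's inequality, $\widetilde A$ has the same inertia as $A$, and $\|\widetilde A\|\le2$. By Sylvester's law, $\Sigma$ has that inertia too. Next,
$$\|\widetilde A-A\|=\|\widetilde A(G-\widetilde A^{-1})A\|\le\varepsilon .$$
Finally, the singular values of $\widetilde A^{-1}A$ are within $\varepsilon/(2N)$ of 1, so $\big|\log|\det A|-\log|\det\widetilde A|\big|\le\varepsilon$. The total failure probability is at most $1/N$. This proves parts 1 and 3 of Theorem 1.1.

**Algorithm 4.1** (Factorization by two-coloring).

1. Construct $W$ and $\widehat A,\widehat{A^2},\widehat{A^3},\widehat G$ as in Section 4.1.
2. Color and order the interaction graph as in Section 4.2.
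3. Draw $\delta$, and form $\widehat S$ and $\widehat B$.
4. Factor $\operatorname{diag}(\widehat S_{00},\widehat B_{11})=R\Sigma R^*$ by sparse elimination. Report failure if a pivot vanishes.
5. Return $\Sigma$, the product $V=W\widehat T^{-*}R$ in factored form, and the log-determinant given by (4.7).

### 4.4. Asymptotic complexity

Step 1 uses $5s(L+1)=O(kL)$ products with $A$, and the other steps use none.

Each of $U_l$, $W_l$ and $\mathcal Z_l$ has $O(m)$ nonzeros per point. Keeping (4.3) in factored form, we can apply $G^{(l)}$ to a vector in $O(mNL)$ operations. Sampling therefore costs $O(smNL^2)$ over all levels. At each level, the matrices $C_\tau$ have at most $27m$ rows each and $27N$ rows in total, so the local factorizations cost $O(smN)$. Each of the $O(L^2)$ products $\mathcal Z_lW_{l'}$ costs $O(m^2N)$. Step 1 thus takes $O(k^2NL^2)$ operations.

By Theorem 4.3, steps 2–4 take an expected $O(k^2NL^2)$ operations, and $R$ has $O(kNL)$ nonzeros.

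A vertex is adjacent to at most $27m(L+1)$ vertices of the same or a coarser level. So $\widehat B$ has $O(kNL)$ nonzeros, as does $W$. The matrix $\widehat T$ is block triangular, and its block $\widehat B_{11}$ was factored in step 4. Each factor of $V$, its inverse and their transposes can therefore be applied in $O(kNL)$ operations. This completes the proof of Theorem 1.1. ∎

## 5. Applications and an example

### 5.1. Gaussian distributions

If $A$ in Theorem 1.1 is positive definite, then $\Sigma=I$. For a standard Gaussian vector $g$, the vectors $Vg$ and $V^{-*}g$ are within total variation distance $\varepsilon$ of $\mathcal N(0,A)$ and $\mathcal N(0,A^{-1})$, respectively.

To see this, let $\lambda_i$ be the eigenvalues of $\widetilde A^{-1}A$. In each case one of the two Kullback–Leibler divergences equals $\frac12\sum_i(\lambda_i-1-\log\lambda_i)$. By (4.8) this is at most $\varepsilon^2/8$, and Pinsker's inequality applies.

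### 5.2. Nonsymmetric matrices

**Corollary 5.1.** *Let $A$ satisfy the hypotheses of Theorem 1.1 except for symmetry, with $2N$ in place of $N$ in the definition of $\eta$. Using products with $A$ and $A^*$, one can compute $\log|\det A|$ to additive error $\varepsilon$, with the same bounds on cost and failure probability.*

*Proof.* Double every point and apply Theorem 1.1 to
$$\begin{bmatrix}0&A\\A^*&0\end{bmatrix},\qquad\text{whose inverse is}\qquad\begin{bmatrix}0&G^*\\G&0\end{bmatrix}.$$
Both are within $\eta$ of $\mathcal H(2k)$, and the determinant has modulus $|\det A|^2$. ∎

### 5.3. Matrices that have a good preconditioner

**Corollary 5.2.** *With a tree as in Theorem 1.1, let $A\in\mathcal H(k)$ be symmetric positive definite, with $\|A\|\le1$ and $\|A^{-1}\|\le\kappa$. Suppose there is a symmetric positive definite $M\in\mathcal H(k)$ for which the spectrum of $MA$ lies in $[1/\rho,1]$. Then Theorem 1.1 applies with rank $O\big(k\rho^5\log^5(\Lambda/\varepsilon)\big)$. The algorithm needs the bound $\rho$, but no access to $M$.*

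*Proof.* Let $t=\lceil\rho\log(\kappa/\eta)\rceil$. Then
$$\Big\|G-\sum_{i<t}(I-MA)^iM\Big\|=\big\|A^{-1/2}(I-A^{1/2}MA^{1/2})^tA^{-1/2}\big\|\le\kappa e^{-t/\rho}\le\eta .$$
The sum is a linear combination of the $t$ products $(MA)^iM$ with $i<t$. By Lemma 3.1, it lies in $\mathcal H(O(kt^5))$. ∎

For example, consider an additive multilevel preconditioner $M=\sum_{j\le L}\sum_i\varphi_{ji}\varphi_{ji}^*$. Suppose each $\varphi_{ji}$ has support of diameter $O(2^{-j})$, and each level-$j$ box meets the supports of $O(1)$ level-$j$ vectors. Only the levels $j\le l+O(1)$ contribute to the far-field block of a level-$l$ box, each with rank $O(1)$, so $M\in\mathcal H(O(L))$. When $k$, $L$ and $\rho$ are polylogarithmic, the existence of such a preconditioner thus yields the determinant to high precision in quasilinear time.

### 5.4. Schur complements need not be compressible

Two natural routes to the determinant are block elimination along the tree and integration of $\operatorname{tr}(A+\lambda I)^{-1}$ over $\lambda$. Our hypotheses do not make the intermediate matrices of either route rank-structured.

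**Proposition 5.3.** *Let $n=2^L\ge4$ and $N=2n^2$. There are $N$ points in $[0,1)^3$ and a positive definite $A$, of condition number $O(N^2)$, such that all far-field blocks of $A$ and $A^{-1}$ vanish. Nevertheless, both $(A+I)^{-1}$ and the Schur complement left by eliminating the lower half of the cube are at distance at least $e^{-4}n^{-2}$ from $\mathcal H(k)$ for every $k<n/4$.*

*Proof.* Take two sheets of points $(i/n,\,j/n,\,z)$, with $0\le i,j<n$ and $z\in\{\frac12-\frac1n,\frac12\}$. List the lower sheet first. Let $\nabla$ be the $n\times n$ matrix with $1$ on the diagonal and $-1$ on the subdiagonal, and let $\Delta$ act as $n\nabla$ on the index $i$. Put
$$A=\begin{bmatrix}I+\Delta^*\Delta&\Delta^*\\\Delta&I\end{bmatrix},\qquad A^{-1}=\begin{bmatrix}I&-\Delta^*\\-\Delta&I+\Delta\Delta^*\end{bmatrix}.$$
Both matrices are positive definite and have norm $O(n^2)$. Both couple only neighboring leaves, so their far-field blocks vanish.

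The Schur complement on the upper sheet is $(I+\Delta\Delta^*)^{-1}$, and the first diagonal block of $(A+I)^{-1}$ is $2(4I+\Delta^*\Delta)^{-1}$. Let $K$ be $\nabla\nabla^*$ or $\nabla^*\nabla$. It is tridiagonal with off-diagonal entries $-1$, and it satisfies $\det K=1$ and $\operatorname{tr}K^{-1}=n(n+1)/2\le n^2$. By Cramer's rule, for $b>0$ the corner entry of $(bI+n^2K)^{-1}$ equals
$$\frac{n^{-2}}{\det(I+bn^{-2}K^{-1})}\ge e^{-b}n^{-2}.$$

In either matrix, on the relevant sheet, take the rows with $i=0$, $j<n/4$ and the columns with $i=n-1$, $j<n/4$. They lie in a level-2 box and in its far field, respectively. The resulting submatrix is a multiple of the identity of order $n/4$, with multiplier at least $e^{-4}n^{-2}$. ∎

## 6. Conclusions

In up to three dimensions, sufficiently accurate compressibility of a symmetric matrix and its inverse is enough for a black-box symmetric factorization in $O(k^2NL^2)$ operations. The determinant and inertia follow. No fill-in is ever compressed, because the two-coloring keeps it small enough to store.

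The result has three limitations.

- **Dimension.** In dimension $d\ge4$, the factor $2^{l-j}$ in (4.5) becomes $2^{(d-2)(l-j)}$, and the bound is no longer quasilinear.
- **Nonsymmetric matrices.** We obtain $|\det A|$, but not its sign.
- **Implementation.** The analysis is in exact arithmetic with unoptimized constants, and we report no numerical experiments.
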